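# A Short Proof of the Existence and Uniqueness of Tyler's M-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frahm and Jaekel (2009) base their treatment of incomplete data on the following theorem. Given $n>d\ge2$ independent copies of a centered generalized elliptical random vector in $\mathbb R^d$, with positive-definite dispersion matrix and a generating variate that has no atom at zero, Tyler's M-estimator almost surely exists, is unique up to scale, and is an ML-estimator. We give a short self-contained proof. Existence follows from Hadamard's inequality for the $d$ shortest transformed observations, and uniqueness from computing one trace in two ways. For incomplete data from the same model, with known center and a fixed missingness pattern, we show that more than $d$ complete observations almost surely suffice for the observed-data likelihood to attain its maximum. We also show that Frahm and Jaekel's necessary condition for monotone patterns needs a nondegeneracy assumption, and we prove a corrected version.

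*Key words:* Hadamard's inequality, maximum likelihood, missing data, shape matrix, Tyler's M-estimator.

## 1. Introduction

Tyler's M-estimator (Tyler, 1987a) is a standard tool for estimating the shape of heavy-tailed multivariate data. It is defined by a nonlinear equation, so one has to show that a solution exists and is unique up to scale. Theorem 3 of Frahm and Jaekel (2009) states this for generalized elliptical distributions and identifies the solution as an ML-estimator (see also Tyler, 1987b; Frahm, 2004). Their extension to incomplete data is built on that theorem. Their proof computes the score function and refers to Kent and Tyler (1988) for existence and to Tyler (1987a) for uniqueness.

The complete proofs known to us take one of three routes.

* Tyler (1987a) obtains the estimator as the limit of an iteration. Forster (2002), who met the same equation in complexity theory, studies how such an iteration changes the smallest eigenvalue and its multiplicity.
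* Kent and Tyler (1988) analyze the likelihood as the matrix becomes singular. Later treatments combine a boundary analysis with convexity along geodesics of positive-definite matrices (Auderset et al., 2005; Wiesel, 2012; Dümbgen et al., 2015; Zhang, 2016).
* Barthe (1998) introduces $n$ auxiliary weights, expands a determinant by the Cauchy–Binet formula, and minimizes the resulting convex function. See Artstein-Avidan et al. (2020) for a full account, including uniqueness. A further step is needed to pass from the weights back to the likelihood.

The proof below uses no iteration, boundary analysis, convexity, or auxiliary weights. After a normalization, maximizing the likelihood means minimizing $\prod_t\|Bx_t\|$ subject to $\det B=1$. The main observation is that this product is at least as large as its largest factor, and the largest factor is a norm of $B$. Uniqueness then takes one application of the Cauchy–Schwarz inequality.

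The theorem is not new, and the ingredients have precedents. The objective function is that of Tyler (1987b) and Kent and Tyler (1988). Bounding a determinant by products of lengths and choosing bases greedily are familiar from work on Brascamp–Lieb inequalities (Barthe, 1998; Carlen et al., 2004). The reduction of uniqueness to the case in which all observations are eigenvectors also occurs in the geodesic proofs, and Franks and Moitra (2020, Appendix D) use a related trace computation. Our contribution is the short route through these ideas.

Section 2 introduces the model and derives its density. Section 3.1 proves the theorem and adapts the argument to the subspace condition of Kent and Tyler (1988). Section 3.2, which is not needed for the main proof, treats incomplete data. Section 4 concludes.

## 2. Generalized Elliptical Distributions

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P^d$ is the set of symmetric positive-definite $d\times d$ matrices. We consider centered generalized elliptical random vectors (Frahm, 2004),

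$$X=\mathcal R\Lambda U. \tag{1}$$

Here $U$ is uniform on the unit sphere of $\mathbb R^k$, the matrix $\Lambda\in\mathbb R^{d\times k}$ has rank $d$, and $\mathbb P(\mathcal R=0)=0$. The generating variate $\mathcal R$ may be negative and may depend on $U$. The dispersion matrix is $\Sigma=\Lambda\Lambda^{\mathsf T}$. We put

$$V=\operatorname{sgn}(\mathcal R)\frac{X}{\|X\|}=\frac{\Lambda U}{\|\Lambda U\|}\qquad\text{(a.s.)}.$$

The following fact is classical.

**Lemma 1.** *With respect to surface measure on the unit sphere, $V$ has the density*

$$\psi(v;\Sigma)=\frac{\Gamma(d/2)}{2\pi^{d/2}}\,(\det\Sigma)^{-1/2}\,(v^{\mathsf T}\Sigma^{-1}v)^{-d/2}.$$

*Proof.* Since $U$ is distributed as the direction of a standard normal vector, $V$ is distributed as the direction of an $\mathcal N(0,\Sigma)$ vector. In polar coordinates its density is

$$(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\int_0^\infty e^{-r^2v^{\mathsf T}\Sigma^{-1}v/2}\,r^{d-1}\,dr=\psi(v;\Sigma).\qquad∎$$

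In particular, $V$ lies in any given hyperplane with probability zero. Independent copies of $V$ are therefore almost surely in *general position*, meaning that any $d$ of them are linearly independent.

## 3. Tyler's M-Estimator

We will use Hadamard's inequality, which states that $|\det(a_1,\dots,a_d)|\le\|a_1\|\cdots\|a_d\|$ for all $a_1,\dots,a_d\in\mathbb R^d$.

### 3.1. The Complete-Data Case

#### 3.1.1. The Main Theorem

Tyler's M-estimator for observations $x_1,\dots,x_n$ is a solution $T\in\mathcal P^d$ of

$$T=\frac dn\sum_{t=1}^n\frac{x_tx_t^{\mathsf T}}{x_t^{\mathsf T}T^{-1}x_t}. \tag{2}$$

**Theorem 1** (Frahm and Jaekel, 2009, Theorem 3). *Let $X_1,\dots,X_n$ be $n>d$ independent copies of the vector (1), and let $\mathcal L(\Sigma)=\prod_{t=1}^n\psi(V_t;\Sigma)$. Almost surely, Eq. 2 with $x_t=X_t$ has a solution, which is unique up to a positive factor. The solutions are exactly the maximizers of $\mathcal L$ on $\mathcal P^d$, and exactly the solutions of the ML-equation $\partial\log\mathcal L(T)/\partial T=0$.*

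*Proof.* Fix a sample in general position. We have

$$\log\mathcal L(\Sigma)=c+\frac n2\log\det\Sigma^{-1}-\frac d2\sum_{t=1}^n\log\bigl(x_t^{\mathsf T}\Sigma^{-1}x_t\bigr), \tag{3}$$

where $c$ does not depend on $\Sigma$. Rescaling the $x_t$ changes only $c$ and leaves Eq. 2 intact. So we may assume that any $d$ of the $x_t$ have a determinant of absolute value at least $1$.

*Existence of a maximizer.* Since $\mathcal L(\alpha\Sigma)=\mathcal L(\Sigma)$ for $\alpha>0$, it suffices to consider $\Sigma^{-1}=B^{\mathsf T}B$ with $\det B=1$. By Eq. 3 we then have to minimize

$$f(B)=\prod_{t=1}^n\|Bx_t\|.$$

Let $r_1\le\dots\le r_n$ be the factors in increasing order. Hadamard's inequality gives $r_1\cdots r_d\ge1$, and hence $r_t\ge1$ for all $t\ge d$. As $n>d$,

$$f(B)\ \ge\ r_n\ =\ \max_t\|Bx_t\|. \tag{4}$$

The right-hand side is a norm of $B$, because the $x_t$ span $\mathbb R^d$. Thus the closed set $\{B:\det B=1,\ f(B)\le f(I_d)\}$ is bounded, and $f$ attains its minimum.

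*The ML-equation.* The derivative of (3) with respect to $\Sigma^{-1}$ in a symmetric direction $H$ is

$$\frac12\operatorname{tr}\left\{H\left(n\Sigma-d\sum_{t=1}^n\frac{x_tx_t^{\mathsf T}}{x_t^{\mathsf T}\Sigma^{-1}x_t}\right)\right\}.$$

Inversion is a diffeomorphism of the open set $\mathcal P^d$. So the ML-equation is equivalent to Eq. 2, and every maximizer solves both.

*Uniqueness.* Let $T_1$ and $T_2$ solve Eq. 2. Put $W=T_1^{-1/2}T_2T_1^{-1/2}$ and $y_t=T_1^{-1/2}x_t/\|T_1^{-1/2}x_t\|$. The two equations become

$$I_d=\frac dn\sum_{t=1}^ny_ty_t^{\mathsf T},\qquad W=\frac dn\sum_{t=1}^n\frac{y_ty_t^{\mathsf T}}{y_t^{\mathsf T}W^{-1}y_t}.$$

Computing $\operatorname{tr}W$ from each of them yields

$$\sum_{t=1}^ny_t^{\mathsf T}Wy_t=\sum_{t=1}^n\frac1{y_t^{\mathsf T}W^{-1}y_t}.$$

By the Cauchy–Schwarz inequality for $W^{1/2}y_t$ and $W^{-1/2}y_t$, each term on the left is at least the corresponding term on the right, with equality only if $Wy_t=\lambda_ty_t$ for some $\lambda_t$. Hence every $y_t$ is an eigenvector of $W$.

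By general position, $y_{d+1}=\sum_{i=1}^da_iy_i$ with all $a_i\ne0$. Applying $W$ and comparing coefficients gives $\lambda_1=\dots=\lambda_d=\lambda_{d+1}$. So $W=\lambda_1I_d$, that is, $T_2=\lambda_1T_1$. In particular, every solution is a positive multiple of a maximizer and is therefore itself a maximizer. ∎

Eq. 2 is unchanged if $X_t$ is replaced by $V_t$. The law of the normalized estimator $T/(\det T)^{1/d}$ therefore does not depend on $\mathcal R$.

#### 3.1.2. Samples That Are Not in General Position

Several of the proofs cited in the introduction work under a weaker condition on the sample. The present argument does too.

**Proposition 1** (Kent and Tyler, 1988). *Let $x_1,\dots,x_n\neq0$, and suppose that every linear subspace of dimension $j$, $0<j<d$, contains fewer than $nj/d$ of them. Then Eq. 2 has a solution, unique up to scale, and the solutions are the maximizers of (3).*

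*Proof.* The sample spans $\mathbb R^d$. Rescale it so that every nonzero determinant of $d$ observations has absolute value at least $1$. Only two steps of the preceding proof have to change.

To replace (4), fix $B$ with $\det B=1$ and number the observations so that $r_t=\|Bx_t\|$ is nondecreasing. Let $i_j$ be the first index at which $x_1,\dots,x_{i_j}$ span a space of dimension $j$. Hadamard's inequality gives $r_{i_1}\cdots r_{i_d}\ge1$, and the hypothesis gives $d(i_{j+1}-1)<nj$ for $0<j<d$.

List each $r_t$ exactly $d$ times to obtain $s_1\le\dots\le s_{nd}$, and put $s_0=r_1$. Then $s_{nj}\ge r_{i_{j+1}}$ for $0\le j<d$. Cutting $s_0,\dots,s_{nd-1}$ into $d$ blocks of length $n$ shows that

$$f(B)^d\,r_1/r_n=s_0\cdots s_{nd-1}\ge(r_{i_1}\cdots r_{i_d})^n\ge1.$$

Since $r_1\le f(B)^{1/n}$, we get $\max_t\|Bx_t\|\le f(B)^{d+1/n}$, which serves in place of (4).

In the uniqueness step, all $y_t$ again lie in eigenspaces $E$ of $W$. If there were more than one eigenspace, the hypothesis would give $n<\sum_En\dim(E)/d=n$. ∎

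### 3.2. The Incomplete-Data Case

Suppose that only the components of $x_t$ in a set $o_t$ of size $d_t\ge2$ are observed. Write $x_{ot}\neq0$ for this subvector, $v_{ot}=\pm x_{ot}/\|x_{ot}\|$ for its direction, and $\Sigma_{ot}$ for the corresponding principal submatrix of $\Sigma$. Let $m$ be the number of complete observations. Frahm and Jaekel (2009) use the observed-data likelihood

$$\mathcal L(\Sigma)=\prod_{t=1}^n\psi(v_{ot};\Sigma_{ot}),$$

where the $t$-th factor is the density of Lemma 1 in dimension $d_t$. Differentiation shows that its stationary points are the solutions of

$$\sum_{t=1}^n\left[d_t\,\frac{\Sigma_{ot}^{-1}x_{ot}x_{ot}^{\mathsf T}\Sigma_{ot}^{-1}}{x_{ot}^{\mathsf T}\Sigma_{ot}^{-1}x_{ot}}\right]_t=\sum_{t=1}^n\bigl[\Sigma_{ot}^{-1}\bigr]_t\,. \tag{5}$$

Here $[\,\cdot\,]_t$ fills the unobserved rows and columns with zeros. This is their Eq. 13 for centered data.

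#### 3.2.1. A Sufficient Condition

Frahm and Jaekel (2009, end of Section 4) state without proof that $m>d$ suffices for existence. We prove this for known center. Besides Hadamard's inequality, we borrow a standard device from Bayesian analysis with improper priors: once the likelihood of a subsample is integrable, further observations almost surely keep it so.

**Theorem 2.** *Fix any missingness pattern with $m>d$. Let $X_t=\mathcal R_t\Lambda U_t$ be of the form (1), with $U_1,\dots,U_n$ independent. Then almost surely $\mathcal L$ attains its maximum on $\mathcal P^d$. In particular, Eq. 5 has a solution.*

*Proof.* Choose the signs so that $v_{ot}$ is the direction of the observed part of $\Lambda U_t$. By Lemma 1 these directions have a joint density. So it suffices to fix $d+1$ complete observations $v_1,\dots,v_{d+1}$ in general position and to prove the claim for almost all values of the other directions.

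For invertible $B$ write $\Sigma_B=(B^{\mathsf T}B)^{-1}$ and $L(B)=\mathcal L(\Sigma_B)$. Define

$$\|B\|_*=\max_{t\le d+1}\|Bv_t\|,\qquad K=\{B\text{ invertible}:\tfrac12\le\|B\|_*\le2\},\qquad \nu(dB)=|\det B|^{-d}\,dB.$$

The measure $\nu$ is invariant under right multiplication by invertible matrices.

We first show that $\int_KL\,d\nu<\infty$ for almost all values of the other directions. Each of their factors in $L$ is a probability density. Integrating them out by Tonelli's theorem leaves a constant times

$$\int_K|\det B|\prod_{t=1}^{d+1}\|Bv_t\|^{-d}\,dB.$$

Consider the part of $K$ on which $\|Bv_j\|=\|B\|_*\ge\frac12$. Hadamard's inequality bounds $|\det B|$ by a constant times $\prod_{t\ne j}\|Bv_t\|$. The integrand is therefore at most a constant times $\prod_{t\ne j}\|Bv_t\|^{1-d}$. The $d$ vectors $b_t=Bv_t$, $t\ne j$, are linear coordinates for $B$, and $\|b\|^{1-d}$ is integrable over the ball $\|b\|\le2$ in $\mathbb R^d$. Summing over $j$ shows that the integral is finite, which proves the claim.

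Now fix data with $\int_KL\,d\nu<\infty$. Let $N$ be the set of matrices whose singular values all lie in $[\frac12,2]$, so that $0<\nu(N)<\infty$. For $C\in N$ we have $\frac14\Sigma_B\preceq\Sigma_{CB}\preceq4\Sigma_B$ in the positive-semidefinite order, and the same holds for all principal submatrices. Hence $L(CB)\ge4^{-nd}L(B)$.

If $\|B\|_*=1$, then also $CB\in K$ and $|\det CB|\le2^d|\det B|$. Integrating over $C\in N$ gives

$$4^{-nd}\,\nu(N)\,L(B)\le\int_{\{A\in K:\ |\det A|\le2^d|\det B|\}}L\,d\nu.$$

By dominated convergence, the right-hand side tends to zero as $\det B\to0$. So $L$ extends continuously to the compact sphere $\{\|B\|_*=1\}$, with value zero at singular matrices. It therefore attains its maximum on this sphere at an invertible matrix. By scale invariance this is the global maximum. ∎

#### 3.2.2. A Necessary Condition

A pattern is monotone if the sets $o_t$ are nested. Theorem 4 of Frahm and Jaekel (2009) asserts that, for any realized sample with a monotone pattern, Eq. 5 is solvable only if $m\ge d$. This fails for some degenerate samples. Take $d=3$, center $0$, and the observations

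$$(\sqrt2,0,1),\qquad(-\sqrt2,0,1),\qquad(0,1,*),\qquad(0,2,*),$$

where $*$ marks a missing value. Here $m=2$, yet for $\Sigma=I_3$ both sides of Eq. 5 equal $\operatorname{diag}(4,4,2)$.

A corrected statement can be read off from one column of Eq. 5. Under a monotone pattern there is a component $j$ that is missing from every incomplete observation. Let $e_j$ be the corresponding unit vector.

**Proposition 2.** *Suppose that the pattern is monotone, $m\ge1$, and Eq. 5 has a solution in $\mathcal P^d$. Then $e_j$ lies in the span of the complete observations. Consequently, for independent observations from (1) and a fixed monotone pattern with $1\le m<d$, there is almost surely no solution.*

*Proof.* Multiply Eq. 5 by $e_j$ on the right and by $\Sigma$ on the left. The incomplete observations drop out, leaving

$$d\sum_{t\text{ complete}}\frac{x_t^{\mathsf T}\Sigma^{-1}e_j}{x_t^{\mathsf T}\Sigma^{-1}x_t}\,x_t=m\,e_j.$$

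This proves the first claim. If $m<d$, Lemma 1 implies that $e_j$ and the $m$ complete observations are almost surely linearly independent, which proves the second. ∎

## 4. Conclusion

For $n>d$ centered observations in general position, the existence of Tyler's M-estimator comes down to inequality (4), and its uniqueness to one trace identity. Together with the computation of the score function, these give all of Theorem 3 of Frahm and Jaekel (2009).

For incomplete generalized elliptical data with known center and a fixed pattern, a maximizer of the observed-data likelihood exists almost surely if $m>d$. For monotone patterns it almost surely fails to exist if $1\le m<d$. We make no claim about uniqueness for incomplete data, joint estimation of the center, convergence of algorithms, or asymptotic distributions.
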